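\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\nd}{\operatorname{Ndim}}
\newcommand{\Sh}{\operatorname{Sh}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Independent Learners Rarely Make the Same Mistake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
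We determine how often two classifiers trained on independent samples of size $m$ can give the same wrong answer. For consistent classifiers from any class of Natarajan dimension $d\ge2$, the worst case rate is $(d+\log(1/\delta))/m$, whatever the number of labels, and even if the class is not learnable. For two different classes we prove a sharp bound in terms of the largest cube that both shatter. It follows that majority-of-three can learn even when all three voters use classes of infinite VC dimension. These results extend the overlap bound of Rawal and Zhivotovskiy \cite{RZ26}.
\end{abstract}

\section{Introduction}

Agreement between separately trained models is commonly taken as evidence that their answer is correct. It is the basis of voting, of abstaining on disagreement, and of estimating the test error from unlabeled data \cite{DLM01,JNBK22}. All of these methods fail on \emph{shared mistakes}, the inputs on which both models give the same wrong answer; see \cite{GSJ26} for a recent study in language models.

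For binary classifiers from a single class of VC dimension $d$, shared mistakes are well understood. Simon \cite{Sim15} used them to analyze majority votes, and this led to the optimal PAC learner of Hanneke \cite{Han16}. For two consistent classifiers trained on independent samples of size $m$, their expected mass is $O(d/m)$ \cite{AHLZ24}. Rawal and Zhivotovskiy \cite{RZ26} obtained the high probability bound $O((d+\log(1/\delta))/m)$ and deduced that majority-of-three is optimal. In this setting each classifier is already accurate, and independence saves a logarithm.

We ask whether shared mistakes remain rare when \emph{neither classifier is guaranteed to generalize}. This happens in two standard situations. The first is a large label set. The error of a consistent classifier is then governed by the graph dimension \cite{DSBS15} and learnability by the DS dimension \cite{BCDMY22}, and both can be infinite when the Natarajan dimension \cite{Nat89} equals one. The Natarajan dimension does determine one term of the agnostic sample complexity, but only alongside a DS term \cite{CEH25}. The second situation is that of two different classes, each of large or infinite VC dimension. Hu and Peale \cite{HP23} introduced the mutual VC dimension of such a pair to characterize comparative learning. They use a learner designed for the pair, and show that empirical risk minimization over either class can fail.

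We answer the question in both situations with one bound. Shared mistakes of arbitrary consistent learners vanish uniformly if and only if the two classes have finite mutual Natarajan dimension. The bound is sharp in all of its parameters, and it extends to arbitrary distributions and learners at the cost of their training errors.

\section{Main result}

Let $\Y$ be a finite or countable label set and let $\F,\G\subseteq\Y^{\X}$ be nonempty. A \emph{cube} of size $k$ is a family $(x_i,\{y_i,y_i'\})_{i=1}^k$ with $y_i\ne y_i'$. A class \emph{shatters} the cube if each of the $2^k$ ways of choosing one label from every pair equals $(f(x_i))_{i=1}^k$ for some $f$ in the class. The Natarajan dimension $\nd(\F)$ is the supremum of the sizes of cubes shattered by $\F$. Define the \emph{mutual Natarajan dimension} $\nd(\F,\G)$ in the same way, using cubes shattered by both classes. For binary labels these are the VC dimension and the mutual VC dimension of \cite{HP23}.

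Let $P$ be any distribution on $\X\times\Y$, and put
\[
\err_P(f)=\Prb_{(X,Y)\sim P}\left[f(X)\ne Y\right],
\qquad
\err_P(f,g)=\Prb_{(X,Y)\sim P}\left[f(X)=g(X)\ne Y\right].
\]
Fix two deterministic learners $S\mapsto\widehat f_S\in\F$ and $T\mapsto\widehat g_T\in\G$, and let $S,T\sim P^m$ be independent. Randomized learners are covered by conditioning on their seeds. Let $s=s(S,T)$ be the number of errors of $\widehat f_S$ on $S$ plus the number of errors of $\widehat g_T$ on $T$, so that $s=0$ when both are consistent. Logarithms are natural unless indicated, and all sets and maps that appear are assumed measurable.

\begin{theorem}\label{thm:main}
Let $d\in\mathbb N$ and $D\in\mathbb N\cup\{\infty\}$ satisfy $1\le d\le\min\{D,m\}$, and put $R=\min\{D,m\}/d$. Assume that $\nd(\F,\G)\le d$ and $\nd(\F),\nd(\G)\le D$. Then, for all $P$, all learners, and all $\delta\in(0,1)$,
\[
\Prb\left(\err_P(\widehat f_S,\widehat g_T)\le 250000\,\frac{s+d\log(eR)+\log(1/\delta)}{m}\right)\ge1-\delta .
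\]
\end{theorem}

Matching lower bounds for consistent learners are proved in Appendix~\ref{app:lower}.

Consider first $\F=\G$, where we may take $R=1$. For \emph{every} class of Natarajan dimension $d\ge2$ and every $\delta\le1/4$, the worst case mass of shared mistakes of two consistent learners is then
\[
\Theta\left(\min\left\{1,\frac{d+\log(1/\delta)}{m}\right\}\right).
\]
This is how often we err if we predict the common label and abstain on disagreement. The abstention probability is at most $\err_P(\widehat f_S)+\err_P(\widehat g_T)$. It cannot be bounded in terms of $d$, because the theorem also covers the unlearnable class of Natarajan dimension one from \cite{BCDMY22}.

By comparison, applying \cite{RZ26} to the error sets gives the graph dimension in place of $d$. Linear predictors $x\mapsto\arg\max_y\langle w,\Psi(x,y)\rangle$ with $w\in\mathbb R^d$ have Natarajan dimension at most $d$, while their graph dimension can be of order $d\log|\Y|$ \cite{DS14}. Our bound is also free of the output length for strings of a fixed length generated by a next token rule from a class of Natarajan dimension $d$. Indeed, a shattered cube of strings gives a shattered cube of tokens by passing to the first position at which each pair of strings differs.

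Independence now accounts for much more than a logarithm. Following \cite{DSBS15}, take $\X$ finite and, for $E\subseteq\X$, let $f_E$ output the label $E$ on $E$ and the label $*$ elsewhere. This class has Natarajan dimension one. If $X$ is uniform and $Y=*$, choosing $E$ to be the set of unseen points is consistent, and two such learners trained on the \emph{same} sample share mistakes of mass at least $1-m/|\X|$.

For different classes, $d$ can be small while $D=\infty$. For example, the subsets of the plane closed under moving right and up have infinite VC dimension, as do those closed under moving right and down, but no two points are shattered by both. Theorem~\ref{thm:main} has the following counterpart for voting.

\begin{corollary}[Majority of three different classes]\label{cor:maj}
Let $\F_1,\F_2,\F_3\subseteq\{0,1\}^{\X}$ all contain $f^\star$, and let $Y=f^\star(X)$. Split a sample of size $n=3m$ into three equal blocks, and let $\widehat f_i\in\F_i$ be the output of a consistent learner on block $i$. If the pairwise mutual VC dimensions are at most $d$ and the VC dimensions are at most $D$, with $d,D,R$ as in Theorem~\ref{thm:main}, then with probability at least $1-\delta$ the pointwise majority satisfies
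\[
\err_P\left(\Maj(\widehat f_1,\widehat f_2,\widehat f_3)\right)\le10^6\,\frac{d\log(eR)+\log(1/\delta)}{n}.
\]
If instead some pair has infinite mutual VC dimension, then for every $m$ there are a distribution of $X$ and consistent learners for which, with probability at least $1/4$, this error is at least a positive universal constant.
\end{corollary}

The case $\F_1=\F_2=\F_3$ is the main theorem of \cite{RZ26}. Both of our upper bounds follow from the next estimate.

\begin{proposition}[Shared mistakes of consistent classifiers]\label{prop:consistent}
Under the assumptions of Theorem~\ref{thm:main},
\[
\Prb\left(s=0\ \text{ and }\ \err_P(\widehat f_S,\widehat g_T)>40000\,\frac{d\log(eR)+\log(1/\delta)}{m}\right)\le\delta .
\]
\end{proposition}

The overlap bounds in \cite{Sim15,AHLZ24,RZ26} apply a VC inequality to each classifier separately. When $D=\infty$ there is no such inequality. Nor can we treat the pair as one consistent hypothesis, since the two classifiers are fitted to different examples. We show instead that each class comes close to shattering a random tuple of shared mistakes, and then use a correlation inequality to find a large cube shattered by both.

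\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Proposition~\ref{prop:consistent}]
The bound exceeds one if $m<4d$ or $s>m/4$. So assume $m\ge4d$ and fix an integer $0\le j\le m/4$. Put
\[
\delta_j=\frac{\delta}{2\cdot8^{j}},
\qquad
\varepsilon_j=120000\,\frac{d\log(eR)+\log(1/\delta_j)}{m}.
\]
Independently of each other and of the data, draw uniform subsets $I,J\subseteq[m]$ of size $m'=\lfloor m/2\rfloor\ge\max\{d,m/3\}$. Let $\mathcal E$ be the event that $\widehat f_S$ is correct on the subsample $S_I$ and $\widehat g_T$ is correct on $T_J$. Given $I$, $J$, and the remaining examples, the two classifiers are deterministic functions of the independent samples $S_I,T_J\sim P^{m'}$, respectively. Proposition~\ref{prop:consistent} therefore gives
\[
\Prb\left(\mathcal E\ \text{ and }\ \err_P(\widehat f_S,\widehat g_T)>\varepsilon_j\right)\le\delta_j .
\]
The set $I$ misses $k\le m/4$ given positions with probability $\prod_{i=0}^{k-1}\frac{m-m'-i}{m-i}\ge4^{-k}$, and so does $J$. Hence $\Prb(\mathcal E\mid S,T)\ge4^{-j}$ whenever $s=j$, and
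\[
\Prb\left(s=j\ \text{ and }\ \err_P(\widehat f_S,\widehat g_T)>\varepsilon_j\right)\le4^j\delta_j=2^{-j-1}\delta .
\]
Sum over $j$, and note that $\varepsilon_j\le250000\,(j+d\log(eR)+\log(1/\delta))/m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maj}]
A binary majority of three errs exactly where some pair of voters shares a mistake. For the upper bound, apply Proposition~\ref{prop:consistent} to each pair with $\delta/3$ and add the results. For the converse, use Proposition~\ref{prop:lower}(i) with $d\ge m$, naming the labels of the cube so that $y_i=f^\star(x_i)$.
\end{proof}

\section{Proof of Proposition \ref{prop:consistent}}

We record a mistake together with the wrong label that was given. Let
\[
\Omega=\{(x,y,y')\in\X\times\Y\times\Y:y'\ne y\},
\qquad
\mu(V)=\E_{(X,Y)\sim P}\left|\{y':(X,Y,y')\in V\}\right|
\]
for $V\subseteq\Omega$, and say that $(x,y,y')$ lies \emph{above} the example $(x,y)$. The mistake set $M(f)=\{(x,y,f(x)):f(x)\ne y\}$ has at most one point above each example, and $\mu(M(f)\cap M(g))=\err_P(f,g)$.

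Put $A(S)=M(\widehat f_S)$ if $\widehat f_S$ is consistent with $S$, and $A(S)=\emptyset$ otherwise. Define $B(T)$ from $\widehat g_T$ in the same way. We must bound $\mu(A(S)\cap B(T))$. Following \cite{RZ26}, for $z\in\Omega^k$ let
\[
p_k(z)=\Prb_S(z_1,\ldots,z_k\in A(S)),
\qquad
r_k(z)=\Prb_T(z_1,\ldots,z_k\in B(T)),
\]
with $p_0=r_0=1$. Since $S$ and $T$ are independent, Fubini's theorem gives, for every fixed $L\subseteq\Omega^q$,
\begin{equation}\label{eq:fubini}
\E\,\mu^q\left((A(S)\cap B(T))^q\cap L\right)=\int_Lp_qr_q\,\mathrm d\mu^q .
\end{equation}

We use three classical facts.
\begin{enumerate}
\item[(F1)] A finite set $H\subseteq\Y^n$, viewed as a class on $[n]$, shatters at least $|H|$ cubes. Here cubes are indexed by subsets of $[n]$, including the empty one. This is the count behind the lemmas of Pajor \cite{Paj85} and of Haussler and Long \cite{HL95}. To verify it by induction, split $H$ by the value of its last coordinate. A cube on the other coordinates that is shattered by $j\ge1$ of the parts yields $1+\binom j2\ge j$ cubes shattered by $H$.
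\item[(F2)] If $h$ is a function of $q$ independent variables, and changing one variable changes $h$ by at most one, then $\E\exp(\lambda(h-\E h))\le\exp(\lambda^2q/8)$ for all $\lambda>0$ \cite[Section~6.1]{BLM13}.
\item[(F3)] If $\mathcal A,\mathcal B\subseteq2^{[q]}$ are closed under taking subsets, then $|\mathcal A\cap\mathcal B|\ge2^{-q}|\mathcal A||\mathcal B|$. This is the Harris--Kleitman inequality \cite{Kle66}.
\end{enumerate}

The lemmas below are stated for $\F$ and $p_k$, and they apply equally to $\G$ and $r_k$. The first extends \cite[Lemma~3.1]{RZ26} to arbitrary label sets. At most $1/a$ labels can each be predicted with probability above $a$, so the logarithm of the number of relevant labels is absorbed by a factor $\log(1/a)$ that the binary bound already contains. Reduction to short lists of labels is also used, in a different form, in \cite{BCDMY22,CEH25}.

\begin{lemma}[Tail bound for likely mistakes]\label{lem:tail}
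Assume that $D<\infty$. Fix $k\ge0$ and $z\in\Omega^k$ with $p=p_k(z)>0$, and let
\[
\alpha_z(w)=\Prb_S\left(w\in A(S)\mid z_1,\ldots,z_k\in A(S)\right).
\]
Then, for all $a\in(0,1)$,
\[
\mu(\alpha_z>a)\le\frac{55}{am}\left(3D\log\frac ea+\log\frac1p\right).
\]
\end{lemma}

\begin{proof}
Let $V=\{\alpha_z>a\}$ and $\beta=\mu(V)$. The values of $\alpha_z$ above any one example sum to at most one. Thus $V$ has at most $1/a$ points above each example, and $\beta$ is finite. The set $U$ of examples with a point of $V$ above them satisfies $P(U)\le\beta$. Given $z_1,\ldots,z_k\in A(S)$, the mean of $\mu(A(S)\cap V)$ is $\int_V\alpha_z\,\mathrm d\mu\ge a\beta$. By Jensen's inequality, for every integer $\ell\ge1$,
\begin{equation}\label{eq:jensen}
\E\,\mu(A(S)\cap V)^\ell\ge p(a\beta)^\ell .
\end{equation}

For an upper bound, extend $S$ to an i.i.d.\ sample $(X_i,Y_i)_{i=1}^{m+\ell}$. Call a set $Q\subseteq[m+\ell]$ of size $\ell$ \emph{good} if some $f\in\F$ satisfies
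\[
f(X_i)=Y_i\quad\text{for }i\notin Q,
\qquad
(X_i,Y_i,f(X_i))\in V\quad\text{for }i\in Q.
\]
The left side of \eqref{eq:jensen} is at most the probability that the last $\ell$ indices form a good set. By exchangeability, this probability is the expected number of good sets divided by $\binom{m+\ell}{\ell}$.

Choose a witness $f$ for each good set. The resulting vectors $(f(X_i))_{i=1}^{m+\ell}$ are distinct. In coordinate $i$ they take only the value $Y_i$ if $(X_i,Y_i)\notin U$. Otherwise they take at most $1+1/a$ values, which form at most $a^{-2}$ pairs. They shatter no cube of size larger than $D$. If $N$ counts the indices with $(X_i,Y_i)\in U$, then (F1) bounds the number of good sets by $\sum_{i=0}^D\binom Nia^{-2i}$. Moreover,
\[
\E\binom Ni=\binom{m+\ell}{i}P(U)^i\le\frac{((m+\ell)\beta)^i}{i!},
\qquad
\binom{m+\ell}{\ell}\ge\left(\frac{m+\ell}{\ell}\right)^\ell .
\]
Writing $t=a\beta(m+\ell)/\ell$ and combining these estimates with \eqref{eq:jensen}, we obtain
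\begin{equation}\label{eq:t}
pt^\ell\le\sum_{i=0}^D\left(\frac t{a^3}\right)^i\frac{\ell^i}{i!}.
\end{equation}
Take $\ell=\lceil2D+3D\log(1/a)+\log(1/p)\rceil$. If $t\ge1$, the right side of \eqref{eq:t} is at most $(t/a^3)^De^\ell$, and so
\[
t^{\ell/2}\le t^{\ell-D}\le\frac{e^\ell}{a^{3D}p}\le e^{2\ell}.
\]
In all cases $t\le e^4<55$. Therefore $\beta\le55\ell/(am)$, and $\ell\le3D\log(e/a)+\log(1/p)$ completes the proof.
\end{proof}

Next we run the chain rule recursion of \cite{RZ26}. We need an exponent smaller than two, and we replace the logarithmic weight used there by an exponent that grows slowly along the recursion.

\begin{lemma}[Fractional moments of inclusion probabilities]\label{lem:moment}
For every integer $q\ge1$,
\[
\int p_q^{3/2}\,\mathrm d\mu^q\le\Lambda_q^q,
\qquad\text{where}\quad
\Lambda_q=\min\left\{1,\ 4125\,\frac{D+q}{m}\right\}.
\]
\end{lemma}

\begin{proof}
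The integral is at most $\int p_q\,\mathrm d\mu^q=\E\,\mu(A(S))^q\le1$, so we may assume $D<\infty$. For $z$ and $p$ as in Lemma~\ref{lem:tail},
\[
\int\alpha_z^{5/4}\,\mathrm d\mu
=\frac54\int_0^1a^{1/4}\mu(\alpha_z>a)\,\mathrm da
\le\frac{275}{m}\left(15D+\log\frac1p\right)
\le4125\,\frac{D+q}{m}\,p^{-1/(4q)}.
\]
Here we used $\int_0^1a^{-3/4}\,\mathrm da=4$, $\int_0^1a^{-3/4}\log(1/a)\,\mathrm da=16$, and $\log(1/p)\le4qp^{-1/(4q)}$. For $0\le k\le q$ set
\[
\gamma_k=\frac54+\frac k{4q},
\qquad
\Phi_k=\int p_k^{\gamma_k}\,\mathrm d\mu^k .
\]
If $p_{k-1}(z)=0$, then $p_k(z,w)=0$. Otherwise $p_k(z,w)=p_{k-1}(z)\alpha_z(w)$ and $\alpha_z^{\gamma_k}\le\alpha_z^{5/4}$. Integrating first over $w$ gives
\[
\Phi_k\le4125\,\frac{D+q}{m}\int p_{k-1}^{\gamma_k-1/(4q)}\,\mathrm d\mu^{k-1}=4125\,\frac{D+q}{m}\,\Phi_{k-1}.
\]
Since $\Phi_0=1$ and $\gamma_q=3/2$, iterating proves the lemma.
\end{proof}

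Lemma~\ref{lem:moment}, H\"older's inequality, and \eqref{eq:fubini} already give $\|\mu(A(S)\cap B(T))\|_{L_q}\le4125(D+q)/m$, which settles the case of one class. To pass from $D$ to $d$, we need to know where the shattering takes place. For $z\in\Omega^q$ with $z_i=(x_i,y_i,y_i')$, define
\[
\Sh_\F(z)=\left\{I\subseteq[q]:\F\text{ shatters }(x_i,\{y_i,y_i'\})_{i\in I}\right\}.
\]
This family contains the empty set and is closed under taking subsets. The next lemma uses no bound on the dimension of $\F$. It is in the spirit of Talagrand's theorem \cite{Tal87} that a failure of the uniform law of large numbers is witnessed by a region on which random tuples are shattered.

\begin{lemma}[Likely mistakes are nearly shattered]\label{lem:shatter}
Let $W\subseteq\Omega$ be a fixed set with at most one point above each example, and put $\varepsilon=\mu(W)$. Let $q\ge2$ and $K\ge0$ satisfy $\varepsilon m\ge\max\{2q,400(K+1)\}$. Draw $Z_1,\ldots,Z_q$ independently from $\mu(\,\cdot\cap W)/\varepsilon$. If $\Prb(p_q(Z)\ge e^{-K})\ge0.99$, then
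\[
\E\log_2|\Sh_\F(Z)|\ge0.9\,q .
\]
\end{lemma}

\begin{proof}
Let $U$ be the set of examples with a point of $W$ above them. Then $P(U)=\varepsilon$, and the example below each $Z_i$ has the conditional law $P_U$. Say that $z\in\Omega^q$ \emph{realizes} $I\subseteq[q]$ if some $f\in\F$ has $f(x_i)=y_i'$ for $i\in I$ and $f(x_i)=y_i$ for $i\notin I$.

Fix $I$. For $z_I=(z_i)_{i\in I}$, let $\theta(z_I)$ be the probability, over $q$ independent examples from $P_U$, that some $f\in\F$ is correct on all of them and has $z_i\in M(f)$ for every $i\in I$. The variables $(Z_i)_{i\notin I}$ are independent of $Z_I$, and there are at most $q$ of them. Hence
\begin{equation}\label{eq:realize}
\Prb(Z\text{ realizes }I)\ge\E\,\theta(Z_I).
\end{equation}

Now fix $z$ with $p_q(z)\ge e^{-K}$, and let $S\sim P^m$. By the Chernoff bound, fewer than $\varepsilon m/2$ examples of $S$ fall in $U$ with probability at most $e^{-\varepsilon m/8}$. Given which indices fall in $U$, the corresponding examples are independent with law $P_U$. If there are at least $\varepsilon m/2$ of them, they contain
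\[
j=\left\lfloor\frac{\varepsilon m}{2q}\right\rfloor\ge\frac{\varepsilon m}{4q}\ge\frac{100(K+1)}{q}
\]
disjoint groups of size $q$. When $z_1,\ldots,z_q\in A(S)$, the classifier $\widehat f_S$ is consistent, so it witnesses the event defining $\theta(z_I)$ for every group. Therefore
\[
e^{-K}\le p_q(z)\le e^{-\varepsilon m/8}+\theta(z_I)^j .
\]
Since $e^{-\varepsilon m/8}\le e^{-K}/2$, we get $\theta(z_I)^j\ge e^{-K-1}$, and thus $\theta(z_I)\ge e^{-q/100}$. By \eqref{eq:realize}, each $I$ is realized with probability at least $0.99\,e^{-q/100}\ge e^{-q/50}$.

Put $h=\log_2|\Sh_\F(Z)|\in[0,q]$. Applying (F1) to the label vectors of the realized sets shows that there are at most $2^h$ such sets. Summing over $I$ yields
\begin{equation}\label{eq:exph}
\E\,2^{h-q}\ge e^{-q/50}.
\end{equation}
The members of $\Sh_\F(Z)$ that omit $i$ do not depend on $Z_i$, and they make up at least half of the family. Changing $Z_i$ therefore changes $h$ by at most one. Using \eqref{eq:exph}, $h\le q$, and (F2) with $\lambda=2/5<\log2$, we find
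\[
e^{-q/50}\le\E\exp\left(\tfrac25(h-q)\right)\le\exp\left(\tfrac25(\E h-q)+\tfrac q{50}\right).
\]
This rearranges to $\E h\ge0.9\,q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
Set
\[
q=5d,
\qquad
K=2q\log(4950R)+2\log\frac{200}{\delta},
\qquad
W=A(S)\cap B(T).
\]
We have $\Lambda_q\le4950Rq/m$. This follows from $D+q\le6D$ when $D\le m$, and from $\Lambda_q\le1$ when $D>m$. Consider the fixed sets of tuples
\[
L_\F=\{z\in\Omega^q:p_q(z)<e^{-K}\},
\qquad
L_\G=\{z\in\Omega^q:r_q(z)<e^{-K}\}.
\]
By \eqref{eq:fubini}, H\"older's inequality, and Lemma~\ref{lem:moment},
\begin{align*}
\E\,\mu^q(W^q\cap L_\F)
&\le e^{-K/2}\int p_q^{1/2}r_q\,\mathrm d\mu^q
\le e^{-K/2}\left(\int p_q^{3/2}\,\mathrm d\mu^q\right)^{1/3}\left(\int r_q^{3/2}\,\mathrm d\mu^q\right)^{2/3}
\\
&\le e^{-K/2}\Lambda_q^q\le\frac{\delta}{200}\left(\frac qm\right)^q .
\end{align*}
The same estimate holds for $L_\G$. By Markov's inequality, with probability at least $1-\delta$,
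\begin{equation}\label{eq:light}
\max\left\{\mu^q(W^q\cap L_\F),\ \mu^q(W^q\cap L_\G)\right\}\le\frac1{100}\left(\frac qm\right)^q .
\end{equation}

Fix $S,T$ satisfying \eqref{eq:light}, and suppose that $m\mu(W)\ge400(K+1)$. Then $m\mu(W)\ge2q$ as well. Draw $Z$ from this fixed $W$ as in Lemma~\ref{lem:shatter}. By \eqref{eq:light}, each of the events $Z\in L_\F$ and $Z\in L_\G$ has probability at most $0.01$. The lemma thus applies to both classes, and (F3) gives
\[
\E_Z\log_2|\Sh_\F(Z)\cap\Sh_\G(Z)|\ge0.9\,q+0.9\,q-q=0.8\,q .
\]
However, every member of the intersection indexes a cube shattered by both classes, so it has size at most $d=q/5$. The number of such subsets of $[q]$ is at most $2^{H_2(1/5)q}<2^{0.73q}$, where $H_2$ is the binary entropy. This is a contradiction. Consequently, \eqref{eq:light} implies
\[
m\mu(W)<400(K+1)\le400\left(97\,d\log(eR)+2\log\frac1\delta\right).
\]
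Since $\mu(W)=\err_P(\widehat f_S,\widehat g_T)$ whenever $s=0$, the proposition is proved.
\end{proof}

\appendix

\section{Lower bounds}\label{app:lower}

The first bound below holds for every pair of classes and uses the distributions of \cite{EHKV89}. The second shows that the factor $\log(eR)$ is needed for some pairs. It adapts the coupon collector construction for a single consistent classifier \cite{AO07}; see also \cite{AHLZ24}. The range $D>m$ of Theorem~\ref{thm:main} is covered by the classes constructed for $D=m$.

\begin{proposition}\label{prop:lower}
There is a universal $c>0$ such that the following holds for all $m\ge1$ and $\delta\in(0,1/4]$.
\begin{enumerate}
\item[(i)] Let $\nd(\F,\G)\ge d\ge2$. Then there are consistent learners and a distribution $P$, for which each class contains a classifier of error zero, such that with probability at least $\delta$,
\[
\err_P(\widehat f_S,\widehat g_T)\ge c\min\left\{1,\frac{d+\log(1/\delta)}{m}\right\}.
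\]
\item[(ii)] For all integers $2\le d\le D\le m$, there are binary classes with $\vc(\F)=\nd(\F,\G)=d$ and $\vc(\G)=D$ for which the conclusion of (i) holds with $d\log(eD/d)$ in place of $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $(x_i,\{y_i,y_i'\})_{i=1}^d$ be shattered by both classes, and let $P$ be supported on the examples $(x_i,y_i)$. Each learner outputs a member of its class that predicts $y_i$ at the points $x_i$ it has seen and $y_i'$ at the others. The shared mistakes are then the points missed by all $2m$ examples.

First give mass $1/(8m)$ to each of $k=\min\{d-1,m\}$ points, and the remaining mass to one more point. The expected number of examples falling on the $k$ points is $k/4$. With probability at least $1/2$, at least half of these points are missed, and their mass is at least $k/(16m)$. Alternatively, give mass $\varepsilon=\min\{1/2,\log(1/\delta)/(4m)\}$ to $x_1$ and the rest to $x_2$. Then $x_1$ is missed with probability $(1-\varepsilon)^{2m}\ge e^{-4\varepsilon m}\ge\delta$. The better of the two choices proves (i).

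For (ii), put $R=D/d$. Let $t=\lfloor\log R\rfloor$ if $R\ge e^{12}$, and $t=1$ otherwise. Take $\X=\{0,1,\ldots,D\}$, and fix $\lfloor D/t\rfloor\ge d$ disjoint blocks of size $t$ in $[D]$. Let $\F$ consist of the indicators of unions of at most $d$ blocks, and let $\G$ consist of the indicators of all subsets of $[D]$. These classes have the stated dimensions. Part (i) supplies the confidence term, and it gives the whole bound when $R<e^{12}$.

Suppose that $R\ge e^{12}$. Give mass $1/(4m)$ to each point of $[D]$ and the remaining mass to $0$, and let $Y=0$. Let $\widehat f_S$ be the indicator of the first $d$ blocks missed by $S$, or of all missed blocks if there are fewer. Let $\widehat g_T$ be the indicator of the points of $[D]$ missed by $T$. A given block is missed by $S$ with probability $(1-t/(4m))^m\ge e^{-t/2}\ge R^{-1/2}$. The number $N$ of missed blocks therefore satisfies
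\[
\E N\ge\frac{D}{2t}\,R^{-1/2}\ge\frac{d\sqrt R}{2\log R}\ge16d .
\]
The events that different blocks are missed are pairwise negatively correlated, so $\operatorname{Var}N\le\E N$. Chebyshev's inequality gives $N\ge d$ with probability at least $3/4$. In that case $\widehat f_S$ errs on $dt$ points, which receive $dt/4$ examples of $T$ on average. With conditional probability at least $1/2$, at least half of them are missed by $T$. Altogether, with probability at least $3/8$,
\[
\err_P(\widehat f_S,\widehat g_T)\ge\frac{dt}{8m}\ge\frac{d\log(eR)}{16m}.
\]
Taking the better of this construction and the one in (i) proves (ii).
\end{proof}

\section{AI disclosure}

This note, including its proofs, was written by a language model. It has not been independently checked.

\end{document}
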